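# The Bias of On-line TD(λ) for General λ

Claude

*Autonomous unpublished manuscript*

**Abstract.** If its weights change only between sequences, TD(λ) with a small fixed learning rate and linearly independent state vectors converges in the mean to the correct predictions for an absorbing Markov chain. This paper asks how much of this survives, uniformly over finite chains, when the weights change at every step. The usual on-line rule fails for every 0 < λ ≤ 1, even with a look-up table. For each learning rate α ≤ 1/2, there is a chain on which the expected prediction at the start converges to nearly 1 although the true probability is nearly 0. So does true online TD(λ) for 0 < λ < 1.

Dividing each temporal difference by one scalar repairs this for all λ < 1. With a look-up table and α < 1 − λ, the new rule is exactly unbiased in the limit at a sole start state that is never re-entered. For terminal values in [0, 1], its limiting bias at a state visited with probability $p$ is at most $12\alpha(1-\lambda)^{-2}L/\log L$, where $L=e+\log(1/p)$, whatever the size, duration or mixing time of the chain. For each λ, this order is attained when α and $p$ are small, until the bias saturates at a constant.

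**Keywords.** Reinforcement learning, temporal differences, on-line learning, convergence in the mean

## 1. Introduction

A system that learns to predict the outcome of a sequence can save up its corrections until the sequence ends, or apply each as soon as it is available. The second course is the usual one for temporal difference (TD) methods. If the learning rate is small, it is tempting to treat the two as interchangeable.

Dayan (1992) wrote down both versions of TD(λ) for absorbing Markov chains. His theorem T, which extends Sutton (1988), concerns the off-line one. It says that the expected predictions become exactly correct with a *fixed* learning rate. The on-line one, his equation (13), revises a prediction while the sequence that caused the revision is still running. If that sequence returns to the same state, the revision is correlated with the route it took, and a bias appears. On any one chain the bias vanishes with the learning rate. But a learner does not know its chain. Can a learning rate be chosen in advance that makes theorem T nearly true on-line for all chains?

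This paper shows that for the usual rule with a look-up table it can if and only if λ = 0. The obstacle for λ > 0 is that the temporal differences along a sequence no longer add up to the error of the first prediction. The discrepancies act as fictitious rewards, and they accumulate. A small change to the rule makes the differences add up again. For every λ < 1, the worst bias is then governed by how rarely a state is visited, and the order of this dependence is found exactly.

With decreasing learning rates, convergence with probability one was proved by Dayan and Sejnowski (1994) and by Jaakkola, Jordan and Singh (1994), who covered on-line updating. For fixed rates, Bhandari, Russo and Singal (2018) and Srikant and Ying (2019) gave error bounds involving the mixing time. The closest work is that of Huo, Chen and Xie (2022). They expanded the bias of Markovian linear stochastic approximation in powers of α, and related the leading coefficient to mixing. The constants in these analyses depend on the chain. Van Seijen and Sutton (2014) and van Seijen et al. (2016) introduced true online TD(λ) to remove the mismatch between on-line updates and the weighted returns of Watkins (1989). It turns out to share the failure.

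Several ingredients have antecedents. Sutton (1988) considered an on-line rule whose differences also add up, being formed from the previous step's weights, and advised against it. Tamar et al. (2014) made the TD update implicit in the prediction for the current state, whereas the rule here is implicit in that for the next. Schapire and Warmuth (1996) used squared-norm inequalities along arbitrary sequences to analyze a variant of TD(λ). The role of squared differences between successive states was brought out by Ollivier (2018) and Liu and Olshevsky (2020). The visit ratios in section 2.4 occur in the variance formula of Cheikhi and Russo (2023).

The next section states the results and analyzes the new rule. Section 3 builds the chains that defeat the existing ones.

## 2. On-line TD(λ)

### 2.1. The convergence theorems

Throughout, a *chain* is an absorbing Markov chain with finitely many states, all accessible. Write:

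| | |
|---|---|
| $Q=[q_{ik}]$ | transition probabilities between non-terminal states |
| $\mu_i$ | starting probabilities |
| $N=(I-Q)^{-1}$ | expected numbers of visits from one state to another |
| $d_k=[\mu^TN]_k$ | expected number of visits to $k$ in a sequence |
| $p_k=d_k/N_{kk}$ | probability that a sequence visits $k$ |
| $V^*(i)=\mathbb E[z\mid i]$ | ideal prediction of the terminal value $z$ |

The learner sees independent sequences $i_1,\dots,i_m,z$. State $i$ is represented by a vector $\mathbf x_i$, and $\mathbf x_t$ abbreviates $\mathbf x_{i_t}$. During a sequence,

$$\mathbf e_t=\lambda\mathbf e_{t-1}+\mathbf x_t,\qquad \mathbf e_0=\mathbf 0,\qquad \mathbf w_{t+1}=\mathbf w_t+\alpha\delta_t\mathbf e_t, \tag{1}$$

and $\mathbf w_{m+1}$ becomes $\mathbf w_1$ for the next sequence. The last difference is $\delta_m=z-\mathbf w_m\cdot\mathbf x_m$. For $t<m$, the usual on-line rule has

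$$\delta_t=\mathbf w_t\cdot\mathbf x_{t+1}-\mathbf w_t\cdot\mathbf x_t. \tag{2}$$

The off-line rule computes all its differences from $\mathbf w_1$. The *telescoping* rule replaces equation (2) by

$$\delta_t=\frac{\mathbf w_t\cdot\mathbf x_{t+1}-\mathbf w_t\cdot\mathbf x_t}{1-\alpha\,\mathbf e_t\cdot\mathbf x_{t+1}}. \tag{3}$$

In the *localist* representation the $\mathbf x_i$ are the coordinate vectors, and $\mathbf w_t$ is a look-up table $V_t$. Let $\bar V(j)$ denote the limit, as $n\to\infty$, of the expected prediction for $j$ after $n$ sequences. Averaging the successive tables does not change this limit.

**Theorem W** Use the localist representation, and let $0<\alpha\le1/2$ and $0<\epsilon<1/2$. Take either rule (2) with $0<\lambda\le1$ and $\kappa=\alpha\lambda$, or true online TD(λ) with $0<\lambda<1$ and $\kappa=\alpha\lambda(1-\lambda)$. Then there is a chain with terminal values in $\{0,1\}$, and a sole start state $s$ that is never re-entered, on which the expected predictions converge from every initial table, but

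$$V^*(s)\le\epsilon,\qquad \bar V(s)\ge1-\epsilon .$$

Its expected sequence length is at most an absolute constant times $1/(\epsilon\kappa^2)$.

**Theorem S** Let $0\le\lambda<1$, $|\mathbf x_i|\le R$ for all $i$, and $0<\alpha R^2<1-\lambda$. On every chain with finite expected terminal values, the expected predictions of the telescoping rule converge to limits that do not depend on the initial weights.

Suppose also that there is a sole start state $s$, never re-entered, and a vector $\mathbf g$ with $\mathbf g\cdot\mathbf x_s=1$ and $\mathbf g\cdot\mathbf x_i=1-\lambda$ for $i\ne s$. Then $\bar V(s)=V^*(s)$.

Such a $\mathbf g$ always exists if the $\mathbf x_i$ are linearly independent. For the other states, define

$$\ell(p)=\frac{L}{\log L},\qquad L=e+\log(1/p).$$

**Theorem B** Use the telescoping rule with the localist representation, $0\le\lambda<1$ and $0<\alpha<1-\lambda$.

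(a) Any interval that contains $z$ and the entries of the table at the start of a sequence contains the entries at its end.

(b) For every chain with terminal values in $[0,1]$, and every state $j$,

$$|\bar V(j)-V^*(j)|\le\frac{12\,\alpha}{(1-\lambda)^2}\,\ell(p_j).$$

(c) There is a $c>0$, depending only on λ, such that for all $\alpha<c$ and $0<p<c$, some chain with terminal values in $\{0,1\}$ has a state $j$ with $p_j\ge p$ and

$$\bar V(j)-V^*(j)\ge c\min\{1,\alpha\ell(p)\}.$$

For λ = 0 and a look-up table, rules (2) and (3) coincide, since the denominator differs from 1 only when the numerator vanishes. Theorems W and B therefore settle the question in the introduction for every λ.

### 2.2. Linear representation

Set $\rho=\alpha R^2/(1-\lambda)<1$. Since $|\mathbf e_t|\le R/(1-\lambda)$, the denominator in equation (3) is at least $1-\rho$. Let $u_t=\mathbf w_t\cdot\mathbf x_t$ be the prediction actually held at time $t$, and let $u_{m+1}=z$. Equations (1) and (3) give

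$$\delta_t=u_{t+1}-u_t\qquad(1\le t\le m), \tag{4}$$

which explains the name of the rule. Define

$$\Delta_t=\sum_{r=t}^m\lambda^{r-t}\delta_r,\qquad \mathbf y_t=\mathbf w_t+\alpha\lambda\Delta_t\mathbf e_{t-1},$$

with $\Delta_{m+1}=0$. Since $\Delta_t=\delta_t+\lambda\Delta_{t+1}$,

$$\mathbf y_1=\mathbf w_1,\qquad \mathbf y_{t+1}=\mathbf y_t+\alpha\Delta_t\mathbf x_t,\qquad \mathbf y_{m+1}=\mathbf w_{m+1}. \tag{5}$$

Watkins' weighted return $G_t=u_t+\Delta_t$ is a convex combination of $u_{t+1},\dots,u_{m+1}$. It satisfies $G_m=z$ and

$$G_{t-1}=u_t+\lambda\Delta_t, \tag{6}$$

which also serves to define $G_0$. Consequently

$$G_t^2-G_{t-1}^2=(1-\lambda)\,[2u_t\Delta_t+(1+\lambda)\Delta_t^2].$$

On the other hand,

$$|\mathbf y_{t+1}|^2-|\mathbf y_t|^2=2\alpha u_t\Delta_t+\alpha^2\Delta_t^2\,(2\lambda\mathbf e_{t-1}\cdot\mathbf x_t+|\mathbf x_t|^2)\le\alpha\,[2u_t\Delta_t+\rho(1+\lambda)\Delta_t^2].$$

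Eliminating $u_t\Delta_t$ and summing over $t$ shows that, on every sequence,

$$|\mathbf w_{m+1}|^2+\alpha(1-\rho)\sum_t\Delta_t^2\le|\mathbf w_1|^2+\frac{\alpha z^2}{1-\lambda}. \tag{7}$$

Write $\mathbf w_{m+1}=M\mathbf w_1+\mathbf bz$, where $M$ and $\mathbf b$ depend only on the states visited. By equation (7), $\mathbf b$ is bounded and $|M\mathbf w|\le|\mathbf w|$. Only the component of $\mathbf w$ in the span of the $\mathbf x_i$ changes or affects the predictions, so restrict attention to that span.

Suppose $\mathbb E|M\mathbf w|^2=|\mathbf w|^2$. Then, with $z=0$, all the $\Delta_t$ vanish on every possible sequence. So do the $\delta_t$, the weights never move, and equation (4) gives $\mathbf w\cdot\mathbf x_t=0$ throughout. All states are accessible, so $\mathbf w=\mathbf 0$. By compactness there is therefore a $\gamma<1$ with

$$\mathbb E|M\mathbf w|^2\le\gamma|\mathbf w|^2\quad\text{for all }\mathbf w. \tag{8}$$

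Each sequence is independent of the weights with which it starts. The expected weights thus obey an affine recursion with matrix $\mathbb EM$, whose norm is at most $\sqrt\gamma$, and so they converge.

Under the further conditions of theorem S, $\mathbf g\cdot\mathbf e_t=1$ for all $t\ge 1$. Hence

$$\mathbf g\cdot(\mathbf w_{m+1}-\mathbf w_1)=\alpha\sum_t\delta_t=\alpha\,(z-\mathbf w_1\cdot\mathbf x_s).$$

The expectation of the left side tends to zero, which proves theorem S.

### 2.3. Localist representation

Now $R=1$ and $\rho=\alpha/(1-\lambda)$. Put $a_t=\alpha\lambda e_{t-1}(i_t)$, so that $0\le a_t\le\rho\lambda$ and $a_t+\alpha\le\rho$. Let $y_t^-=y_t(i_t)$ and $y_t^+=y_{t+1}(i_t)$. Then

$$y_t^-=u_t+a_t\Delta_t,\quad y_t^+=u_t+(a_t+\alpha)\Delta_t,\quad G_{t-1}=u_t+\lambda\Delta_t,\quad G_t=u_t+\Delta_t. \tag{9}$$

Both $y_t^+$ and $G_{t-1}$ are therefore convex combinations of $y_t^-$ and $G_t$, with positive weight on $y_t^-$.

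Consider the largest of all the numbers $y_t(k)$ and $G_t$ in a sequence. If it is attained by $G_{t-1}$, it is also attained by $y_t^-$. If it is attained by $y_{t+1}(k)$, it is also attained by $y_t(k)$. It is therefore attained by $G_m=z$ or by an entry of $\mathbf y_1=V_1$. The same holds for the smallest. This proves part (a) of theorem B, and confines all the $y_t(k)$ and $G_t$ to the same interval.

Suppose from here through section 2.5 that $z\in[0,1]$. Take a doubly infinite succession of independent sequences, and start learning from a table in $[0,1]$ ever further in the past. By equation (8), the tables converge in mean square to a stationary process. Between sequences this process lies in $[0,1]$ and has mean $\bar V$.

For a quantity $F_t$ attached to each visit in a stationary way, define

$$\langle F_t\rangle_k=\frac1{d_k}\,\mathbb E\sum_{t:\,i_t=k}F_t,$$

where the sum is over one sequence. This is a probability average. Let $t'$ be the next visit to the same state after $t$, possibly in a later sequence. Call everything that happens between $t$ and $t'$ the *excursion*. Two standard facts will be used.

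First, by the Markov property, the excursion is independent under $\langle\cdot\rangle_k$ of everything up to the arrival at $t$. Second, for bounded $F$,

$$\langle F_{t'}\rangle_k=\langle F_t\rangle_k. \tag{10}$$

To see this, split the left side according to how many sequences after $t$ the visit $t'$ falls, and shift each term back by that number. Every visit is then counted exactly once.

By equation (5), $y_t^+=y_{t'}^-$. So for any continuous $\phi$,

$$\langle\phi(y_t^+)-\phi(y_t^-)\rangle_k=0,\qquad\text{and in particular}\qquad\langle\Delta_t\rangle_k=0. \tag{11}$$

It also follows from equation (9) that $u_{t'}-u_t=(a_t+\alpha)\Delta_t-a_{t'}\Delta_{t'}$. With $D_t=(|\Delta_t|+|\Delta_{t'}|)/2$,

$$|u_{t'}-u_t|\le2\rho D_t,\qquad\langle D_t^2\rangle_k\le\langle\Delta_t^2\rangle_k. \tag{12}$$

### 2.4. Traces and excursions

At the start state, the proof used a combination of traces that is constant along a sequence. For a general state $j$ there is a substitute whose fluctuations can be controlled. Define

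$$f(k)=\frac{N_{jk}}{d_k},\qquad f^-(k)=\frac{[NQ]_{jk}}{d_k}=f(k)-\frac{1_{k=j}}{d_j},\qquad g=f-\lambda f^-.$$

Then $0\le f^-\le f$, $g\ge(1-\lambda)f$ and $f(j)=1/p_j$. Let $\zeta_t=g\cdot\mathbf e_t\ge0$, with $\zeta_0=0$, so that

$$\zeta_t=\lambda\zeta_{t-1}+(1-\lambda)f^-(i_t)+1_{i_t=j}/d_j. \tag{13}$$

The numbers $d_k\langle\zeta_t\rangle_k$ solve the equations $F_k=d_kg(k)+\lambda\sum_iF_iq_{ik}$. So do the numbers $N_{jk}$, and the solution is unique. Hence

$$\langle\zeta_t\rangle_k=f(k),\qquad\langle\zeta_{t-1}\rangle_k=f^-(k).$$

Thus $Y_t=\zeta_{t-1}-f^-(i_t)$ has $\langle Y_t\rangle_k=0$ for every $k$. The Markov property at the last step also gives $\mathbb E[\zeta_m\phi(z)]=\mathbb E[\phi(z)\mid j]$.

By equation (13), $\zeta_t-\zeta_{t-1}=1_{i_t=j}/d_j-(1-\lambda)Y_t$. Summing by parts yields

$$\mathbb E\sum_t\zeta_t[\phi(u_{t+1})-\phi(u_t)]=\mathbb E[\phi(z)\mid j]-\langle\phi(u_t)\rangle_j+(1-\lambda)\sum_kd_k\langle\phi(u_t)Y_t\rangle_k. \tag{14}$$

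The last term is small because a prediction changes little during one excursion. Write $Y_{t'}=\Lambda Y_t+Z$, where $\Lambda=\lambda^{t'-t}$ if $t$ and $t'$ are in the same sequence, and $\Lambda=0$ otherwise. Both $\Lambda$ and $Z$ are functions of the excursion, and so are independent of $(u_t,Y_t)$. Since $Y_t$ and $Y_{t'}$ have mean zero, so has $Z$. Therefore

$$\langle\phi(u_t)Y_{t'}\rangle_k=\langle\Lambda\rangle_k\,\langle\phi(u_t)Y_t\rangle_k.$$

Subtract this from $\langle\phi(u_{t'})Y_{t'}\rangle_k=\langle\phi(u_t)Y_t\rangle_k$, and use $0\le\Lambda\le\lambda$. The result is

$$(1-\lambda)\,|\langle\phi(u_t)Y_t\rangle_k|\le\big\langle|\phi(u_{t'})-\phi(u_t)|\,|Y_{t'}|\big\rangle_k. \tag{15}$$

The total size of the $Y_t$ is limited by an entropy. Let $\Phi(x)=x\log x$ and $\psi(x)=x\log x-x+1$, and set

$$\mathcal H=\sum_kd_k\langle\Phi(\zeta_{t-1})-\Phi(f^-(k))\rangle_k=\sum_kd_kf^-(k)\,\big\langle\psi(\zeta_{t-1}/f^-(k))\big\rangle_k.$$

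States with $f^-(k)=0$ have $\zeta_{t-1}=Y_t=0$ and can be omitted. Equation (13) and convexity give

$$\Phi(\zeta_t)\le\lambda\Phi(\zeta_{t-1})+(1-\lambda)\Phi(f^-(i_t))+1_{i_t=j}(1+\log\zeta_t)/d_j.$$

Subtracting $\Phi(\zeta_{t-1})$, summing over $t$ and taking expectations,

$$\mathbb E\,\Phi(\zeta_m)\le-(1-\lambda)\mathcal H+1+\langle\log\zeta_t\rangle_j.$$

Now $\mathbb E\zeta_m=1$ and $\langle\zeta_t\rangle_j=1/p_j$. Applying Jensen's inequality on both sides,

$$(1-\lambda)\mathcal H\le1+\log(1/p_j). \tag{16}$$

### 2.5. The proof of theorem B(b)

Let $L=e+\log(1/p_j)$ and $\beta=\alpha\ell(p_j)/(1-\lambda)^2$. Since $\ell\ge e$, $\beta\ge e\rho$. Both $\bar V(j)$ and $V^*(j)$ lie in $[0,1]$, so there is nothing to prove unless $\beta\le1/12$. Assume this. Then $\rho\le1/4$, and equation (9) gives

$$|\Delta_t|=\frac{|G_t-y_t^-|}{1-a_t}\le\frac43,\qquad |u_t-\tfrac12|\le\frac56.$$

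Define the finite quantities

$$\mathcal K=\sum_kd_k\langle D_t|Y_{t'}|\rangle_k,\qquad\mathcal W=\sum_kd_kf(k)\langle\Delta_t^2\rangle_k.$$

The strategy is to bound the bias by $\mathcal K$, and then to bound $\mathcal K$ and $\mathcal W$ in terms of each other.

First take $\phi(u)=u$. The left side of equation (14) is $\mathbb E\sum_tg(i_t)\Delta_t$, which vanishes by equation (11). Equations (12) and (15) then give

$$|\langle u_t\rangle_j-V^*(j)|\le2\rho\mathcal K. \tag{17}$$

Next take $\phi(u)=(u-\frac12)^2$. Since $G_t$ is a convex combination of the later $u_r$, Jensen's inequality gives

$$\sum_t\zeta_t[\phi(u_{t+1})-\phi(u_t)]=\sum_tg(i_t)\sum_{r\ge t}\lambda^{r-t}[\phi(u_{r+1})-\phi(u_r)]\ge\sum_tg(i_t)[\phi(G_t)-\phi(u_t)].$$

By equation (9),

$$\phi(G_t)-\phi(u_t)=\frac{\phi(y_t^+)-\phi(y_t^-)}\alpha+(1-2a_t-\alpha)\Delta_t^2.$$

The first term on the right averages to zero at each state, and $1-2a_t-\alpha\ge1/2$. The left side of equation (14) is therefore at least $(1-\lambda)\mathcal W/2$. On its right side, $\phi(z)\le1/4$ and $\phi\ge0$, and $\phi$ has Lipschitz constant at most 2 over the range of the $u_t$. Using equations (12) and (15) again,

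$$(1-\lambda)\mathcal W\le\tfrac12+8\rho\mathcal K. \tag{18}$$

For the other direction, Young's inequality for $\psi$ states that

$$\tau|x-1|\le\psi(x)+e^\tau-1-\tau\qquad(x,\tau\ge0).$$

Apply it with $x=\zeta_{t'-1}/f^-(k)$ and $\tau=\frac34D_t\log L$. Because $\tau\le\log L$ and $(e^\tau-1-\tau)/\tau^2$ is increasing, $e^\tau-1-\tau\le\frac9{16}D_t^2L$. Multiply by $d_kf^-(k)$, average, and sum over $k$. Equations (10) and (12) give

$$\tfrac34\,\mathcal K\log L\le\mathcal H+\tfrac9{16}L\,\mathcal W.$$

Substituting equations (16) and (18),

$$\rho\mathcal K\le\beta\left(\tfrac43+\tfrac38+6\rho\mathcal K\right).$$

As $\beta\le1/12$, it follows that $\rho\mathcal K\le4\beta$. The error in equation (17) is thus at most $8\beta$.

It remains to pass from $\langle u_t\rangle_j$ to $\bar V(j)$. Condition on the event that $t'$ is in a later sequence than $t$. This event depends only on the excursion, so the conditional mean of $u_t$ is still $\langle u_t\rangle_j$.

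The event also says that $t'$ is the first visit to $j$ in its sequence. At a first visit, the prediction is the entry with which the sequence began, and this entry is independent of the sequence. By equation (10), the conditional mean of $u_{t'}$ is therefore $\bar V(j)$. So equation (12) gives

$$|\bar V(j)-\langle u_t\rangle_j|\le8\rho/3\le\beta.$$

The total is at most $9\beta$, which completes the proof.

### 2.6. Rarely visited states

To prove part (c), consider a block of four states with two exits, labelled 0 and 1. State S leads to A, and A leads to B. From B the chain moves to C with probability ε, and otherwise takes exit 0. From C it moves to A or takes exit 1, with equal probabilities. It starts at S with probability σ, where $0<\sigma\le\epsilon^2$, and otherwise at B.

For now let the exits be terminal, with their labels as values. Then

$$V^*(S)=V^*(A)=V^*(B)=\pi:=\frac{\epsilon}{2-\epsilon},\qquad V^*(C)=\frac{1+\pi}2.$$

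The point of the design is that A is nearly always reached just after B has been updated towards C. Fix λ and assume $\alpha\le(1-\lambda)/2$. In this subsection, implied constants depend only on λ.

The change at $k$ during a sequence, divided by α, is $\sum_{t:i_t=k}\Delta_t$. The off-line change is the same expression with each $u_t$ replaced by $V_1(i_t)$. For bounded initial tables, section 2.3 gives $\delta_t=O(1)$, and hence $u_t-V_1(i_t)=O(\alpha m)$. The two expressions are therefore $O(m)$, and differ by $O(\alpha m^2)$.

Let $F(V)$ be the expected change from table $V$, divided by α, with the components for B, A, S and C further divided by $1$, $\epsilon/2$, $\sigma$ and $\epsilon$. Making $r$ returns from C to A has probability at most $(\epsilon/2)^r$. So, apart from sequences of relative weight $O(\epsilon)$, even when weighted by $m^2$, each component comes from the following:

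| Component | Sequences |
|---|---|
| B | B, 0 |
| A | B, C, A, B, 0 |
| S | S, A, B, 0 |
| C | B, C, 1 and B, C, A, B, 0, equally weighted |

Thus $F(V)=F(V^*)-P(V-V^*)$, where $P=P_0+O(\epsilon+\alpha)$. Here $P_0$ is the off-line matrix for these sequences. It is triangular with unit diagonal in the order B, A, S, C, and

$$[P_0v]_B=v_B,\quad[P_0v]_A=v_A-(1-\lambda)v_B,\quad[P_0v]_S=v_S-(1-\lambda)(v_A+\lambda v_B).$$

The off-line differences have conditional mean zero at $V^*$. So $F(V^*)$ is the normalized mean of the on-line change minus the off-line change, and is $O(\alpha)$. The listed sequences for B and S repeat no state and contribute nothing, so those components are $O(\alpha\epsilon)$.

The listed sequence for A contributes $(1-\lambda)(u_4-\pi)$. On it, $\delta_1=-\delta_2=(1-\pi)/2$ and $\delta_3=u_4-\pi$, and so

$$u_4-\pi=\alpha(\delta_1+\lambda\delta_2+\lambda^2\delta_3)=\frac{\alpha(1-\lambda)(1-\pi)}{2(1-\alpha\lambda^2)}.$$

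Solving $F(\bar V)=0$ now gives

$$\bar V(S)-\pi=\alpha\left[\tfrac12(1-\lambda)^3+O(\epsilon+\alpha)\right]\ge c_1\alpha, \tag{19}$$

with $c_1=(1-\lambda)^3/4$, whenever ε and α are small enough in terms of λ.

Join $n$ copies in a line. Exit 0 of copy $r$ leads to $S_{r+1}$. The last exit 0, and all the exits 1, remain terminal. Take $\epsilon=1/(2n)$ and $\eta=\epsilon^2/2$. Start at $S_1$ with weight 1 and at $B_r$ with weight $\eta^{-r}$, normalized to sum to one. Given that copy $r$ is visited, it is entered through $S_r$ with probability at most $\eta/(1-\eta)\le\epsilon^2$. So equation (19) applies to every copy once $n$ is large.

The rule is linear and preserves constants. The lemma in the appendix therefore gives $1-\bar V(S_1)=\prod_r(1-\tilde\pi_r)$, where $\tilde\pi_r$ is the limit at S for copy $r$ in isolation, and $\pi+c_1\alpha\le\tilde\pi_r\le1$. Also $1-V^*(S_1)=(1-\pi)^n\ge1/2$. Hence

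$$\bar V(S_1)-V^*(S_1)\ge(1-\pi)^n\,[1-(1-c_1\alpha)^n]\ge\tfrac12\,(1-e^{-c_1\alpha n}).$$

Finally, $p_{S_1}\ge\eta^{n+1}=(8n^2)^{-(n+1)}$. Given $p$, let $L=e+\log(1/p)$ and $n=\lfloor\ell(p)/3\rfloor$. For small $p$,

$$\log(1/p_{S_1})\le\tfrac23L+2\log L\le\log(1/p).$$

This proves part (c).

## 3. Convergence to the wrong answer

The proof of theorem W finds a small chain that behaves like a coin whose probability the learner misjudges. It then amplifies the misjudgment by tossing many copies.

True online TD(λ) can be specified by its exactly equivalent forward view (van Seijen et al., 2016). For this rule, put $u_1=V_1(i_1)$, $u_t=V_{t-1}(i_t)$ for $2\le t\le m$, and $u_{m+1}=z$. Define

$$G_t^h=u_t+\sum_{r=t}^{h-1}\lambda^{r-t}(u_{r+1}-u_r).$$

The table $V_h$ is obtained from $V_1$ by making the assignments

$$V(i_t)\leftarrow(1-\alpha)V(i_t)+\alpha G_t^h,\qquad t=1,\dots,h-1,$$

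in order. Write $G_t=G_t^{m+1}$, and let $U_t$ be the table just before assignment $t$ in the final pass. Every value computed is a convex combination of $z$ and the initial entries.

The coin has three states. It starts at S, which leads to A. From A it moves to B or takes exit 0, with equal probabilities. From B it returns to A with probability $\theta\le1/2$, and otherwise takes exit 1. For now the exits are terminal, with their labels as values. Let π be the probability of exit 1.

Let $\mathbf g$ be 1 at S and $1-\lambda$ at A and B. For either rule,

$$\mathbf g\cdot(V_{m+1}-V_1)=\alpha\,[z-V_1(S)+\Gamma], \tag{20}$$

where Γ is the total fictitious reward. For rule (2), $\mathbf g\cdot\mathbf e_t=1$, and summing the differences gives

$$\Gamma=-\alpha\sum_{t<m}\delta_t\,e_t(i_{t+1}).$$

For the true online rule, $G_t-G_{t-1}=(1-\lambda)(G_t-u_t)$ gives

$$\Gamma=(1-\lambda)\sum_{t\ge2}[u_t-U_t(i_t)]=(1-\lambda)\sum_{t\ge2}b_t\,(u_{t-1}-G_{t-1}).$$

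The second form holds because $u_t$ and $U_t(i_t)$ result from the same assignments, made at earlier visits $r\le t-2$, with targets that differ by $\lambda^{t-1-r}(G_{t-1}-u_{t-1})$. Thus $b_t=0$ at a first visit, $b_t=\alpha\lambda$ at a second, and $0\le b_t\le\alpha\lambda m$ always.

In this section implied constants are absolute. For bounded $V_1$ and $z$, both rules have

$$(V_{m+1}-V_1)/\alpha=O(m^3),\qquad\Gamma=O(\kappa m^2).$$

For the true online rule this follows from convexity. For rule (2), each step between A and B multiplies $V(B)-V(A)$ by $1-\alpha[e_t(i_t)-e_t(i_{t+1})]$. The bracket is a partial sum of $1-\lambda+\lambda^2-\cdots$, and lies in $[0,1]$. So $\delta_t=O(1)$ for $t<m$, and the bounds follow since the traces are at most $m$.

A sequence makes $r$ returns with probability at most $\theta^r$, and then has length at most $2r+3$. The expected change from table $V$ is therefore $\alpha(\mathbf h-PV)$, where $P$ and $\mathbf h$ are within $O(\theta)$ of their values at $\theta=0$.

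At $\theta=0$ no state repeats, and both rules agree with the off-line one. Then $P$ is triangular, with bounded entries and diagonal $(1,1,\frac12)$, and $P^{-1}\mathbf h=(\frac12,\frac12,1)$. For θ below an absolute constant, every eigenvalue of $P$ is thus within $1/4$ of $1$ or of $1/2$. So $I-\alpha P$ has spectral radius less than one, and the expected table converges to $(\frac12,\frac12,1)+O(\theta)$. Call its first entry $\tilde\pi$.

Taking expectations in equation (20) in the limit gives $\tilde\pi-\pi=\mathbb E\Gamma$, with Γ evaluated at the limiting table. Sequences without a return have $\Gamma=0$. Hence

$$\tilde\pi-\pi=\frac\theta4(\Gamma_0+\Gamma_1)+O(\kappa\theta^2), \tag{21}$$

where $\Gamma_0$ and $\Gamma_1$ are the values for the sequences S, A, B, A, 0 and S, A, B, A, B, 1, starting from the table $(\frac12,\frac12,1)$.

For rule (2), both sequences have $\delta_3=-(1-\alpha)/2$ and $e_3(A)=\lambda$. The second also has $\delta_4=(1-\alpha)[1-\alpha(1-\lambda)]/2$ and $e_4(B)=\lambda$. Therefore

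$$\Gamma_0+\Gamma_1=\kappa\,\frac{1-\alpha}2\,[1+\alpha(1-\lambda)].$$

For the true online rule, $u_3=1$, $u_4=(1+\alpha)/2$ and $G_3=(1-\lambda)u_4+\lambda G_4$. The first sequence has $G_4=0$, so $\Gamma_0=\kappa[1-(1-\lambda)u_4]$. The second has $G_4\le1$, so

$$\Gamma_1=\kappa\,[1-G_3+u_4-G_4]\ge\kappa\lambda(u_4-1).$$

Together these give $\Gamma_0+\Gamma_1\ge\kappa[(1-\alpha)/2+\alpha\lambda]$.

In both cases $\Gamma_0+\Gamma_1\ge\kappa/4$. Fixing θ at a sufficiently small absolute constant, equation (21) gives

$$\tilde\pi-\pi\ge\kappa\theta/32,\qquad0<\tilde\pi<1.$$

Now arrange copies of the coin as a Galton board with $n$ rows. There is one copy for each pair $(r,k)$ with $0\le k\le r<n$. Its exits 0 and 1 lead to the states S of copies $(r+1,k)$ and $(r+1,k+1)$. The chain starts at the state $s=S$ of copy $(0,0)$. After the last row it terminates, with value 1 if it has taken exit 1 at least $n(\pi+\tilde\pi)/2$ times, and value 0 otherwise.

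By the lemma in the appendix, the expected table converges. By linearity and the preservation of constants, the limit at each S is the average of the limits at its two exits, with weights $1-\tilde\pi$ and $\tilde\pi$. The ideal predictions obey the same recursion with π. So

$$V^*(s)=\Pr\!\left[\mathrm{Bin}(n,\pi)\ge\tfrac{n(\pi+\tilde\pi)}2\right],\qquad\bar V(s)=\Pr\!\left[\mathrm{Bin}(n,\tilde\pi)\ge\tfrac{n(\pi+\tilde\pi)}2\right].$$

Take $n=\lceil1/(\epsilon(\tilde\pi-\pi)^2)\rceil$. Chebyshev's inequality gives $V^*(s)\le\epsilon$ and $\bar V(s)\ge1-\epsilon$. Each coin takes at most three steps on average, so the expected length is at most $3n$. This proves theorem W.

## 4. Conclusions

This paper has determined when theorem T has an approximate on-line counterpart that is uniform over chains. With a look-up table, the usual rule has one at λ = 0 and at no other value in $[0,1]$. True online TD(λ) has none for 0 < λ < 1. On the chains constructed here, their expected predictions converge, but to almost the opposite of the truth.

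Making the temporal differences telescope restores the guarantee for every λ < 1, at the cost of one inner product and one division per step. For bounded terminal values and small α and $p$, the worst bias at states visited with probability at least $p$ then has order $\min\{1,\alpha\log(1/p)/\log\log(1/p)\}$.

The upper and lower bounds do not match in their dependence on λ. Theorem B also leaves open the cases of distributed representations and of rewards that arrive during a sequence.

## Appendix: Chains built from blocks

**Lemma** Let the non-terminal states be divided into ordered blocks. Suppose every transition between blocks goes forward and arrives at an *entry state*, meaning one with no transition into it from its own block. Use any of the three on-line rules with the localist representation.

To *isolate* a block, make the transitions out of it terminal, and start it according to the law of the first state visited in it, given that it is visited. Suppose that, for each isolated block, the recursion for the expected table has spectral radius less than one.

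Then the expected table of the whole chain converges from any initial value. Its limit on each block is that of the isolated block, with terminal value $\bar V(S')$ for each transition to an entry state $S'$.

For the telescoping rule, the condition on the spectral radius follows from equation (8).

*Proof.* The changes to a block's entries do not depend on the earlier blocks. Suppose the sequence leaves the block at step τ for the entry state $S'$. The changes are then those of the isolated block with terminal value

$$Z=V_1(S')+\frac\lambda\alpha\,[V_{m+1}(S')-V_1(S')].$$

For rules (2) and (3), this is because $e_\tau(S')=0$ and the block's traces simply decay after τ. The effective terminal value is $V_1(S')+\sum_{t>\tau}\lambda^{t-\tau}\delta_t$, while the change at $S'$ is $\alpha\sum_{t>\tau}\lambda^{t-\tau-1}\delta_t$. For the true online rule, the effective terminal value is $G_\tau=V_1(S')+\lambda[G_{\tau+1}-V_1(S')]$, while the change at $S'$ is $\alpha[G_{\tau+1}-V_1(S')]$.

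Given $S'$, the variable $Z$ is independent of the path through the block, and involves only later blocks. The recursion for the expected table is therefore block triangular. A block visited with probability $\nu>0$ has diagonal matrix $(1-\nu)I+\nu\bar M$, where $\bar M$ is its matrix in isolation. This has spectral radius less than one, so the whole recursion converges.

In the limit, the expected change at $S'$ is zero. It is also zero conditional on visiting $S'$, since the entry changes only in that event. What follows $S'$ does not depend on how it was reached, so the conditional mean of $Z$ tends to $\bar V(S')$. The fixed-point equation for the block, divided by ν, is then the one claimed. ∎
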